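# When is the annealing bound on the core exact?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The satisfiability transition of a random formula can be bounded from above by trimming the formula to its core and computing the annealed entropy of the core. We ask for which problems this bound is exact. We consider ensembles in which no clause excludes a value of a single variable, no constant assignment always works, and the core is extensive throughout the unsatisfiable phase. For boolean variables we prove that the bound can be exact only if every constraint is a system of linear equations. For larger domains with randomly relabeled values, every constraint must be an almost affine code. Exactness therefore implies polynomial-time solvability for two or three values, although a known example shows that it does not for four. For two or three randomly relabeled values, and clauses that restrict no pair of variables, we give a necessary and sufficient condition for exactness.

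## I. INTRODUCTION

A random formula with $N$ variables and about $\alpha N$ clauses becomes unsatisfiable once $\alpha$ exceeds a critical density $\alpha_c$. The simplest upper bound on $\alpha_c$ is the annealing bound, the density at which the expected number of solutions becomes small. It is usually not tight, because variables that lie in few clauses multiply the number of solutions without affecting satisfiability.

Knysh, Smelyanskiy and Morris [1] proposed a general remedy. One first trims the formula to a core with the same satisfiability, and then averages the number of solutions over cores of the same size. For 3-XOR-SAT this gives the exact threshold $0.918$. For positive 1-in-3-SAT they obtained $0.644$, against about $0.625$ in simulations, and for 3-SAT $5.189$, against about $4.2$. They noted that the one exact answer belongs to the one polynomial problem. We ask whether this is an accident.

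Exactness has been established for particular models. These include $K$-XOR-SAT [2–4], linear equations over finite fields [5], and an NP-complete problem whose variables take four values [6]. For 3-SAT, better bounds follow from counting solutions that are maximal under single flips [7]. For positive 1-in-3-SAT the cavity method predicts $0.626$ [8]. On regular hypergraphs, nonlinear constraints can have isolated solutions [9], and plain annealing is exact for positive 1-in-$K$-SAT [10]. So the question cannot be settled by asking whether a single clause permits a flip. We know of no earlier criterion that applies to arbitrary constraints.

We define the core for any finite set of constraints. We exclude clauses that forbid a value of a single variable, and ensembles that a constant assignment always satisfies. We also assume that the core is extensive throughout the unsatisfiable phase. This follows from a simple condition on pairs of variables, which holds in all three models of [1] for $K\ge3$. If there are more than two values, we assume that they are relabeled at random in each clause.

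Under these assumptions we prove that the bound is strictly larger than $\alpha_c$ unless every constraint is an almost affine code in the sense of Simonis and Ashikhmin [11] (Theorem 1). With two or three values, such constraints are systems of linear equations. For linear constraints with random relabeling that restrict no pair of variables, we then determine precisely when the bound is exact (Theorem 2).

The proof of Theorem 1 computes neither $\alpha_c$ nor the bound. It starts from a nearly satisfying assignment and rewires the core so as to produce exponentially many solutions on average. That local flips spoil a first moment bound is the idea behind [7]. The task here is to show that such flips survive trimming for every constraint that is not almost affine, and that their contribution stays positive across the transition. Theorem 2 adapts the rank methods of [5, 12–14] from single equations to blocks of equations.

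Section II defines the core and the bound. Section III treats models that are not almost affine, and Section IV treats affine models. Section V gives examples and Section VI is a summary.

## II. GENERAL MODEL

Variables take values in $\{0,\dots,d-1\}$, where $d\ge2$. An ensemble $\Gamma$ assigns probabilities $p_R>0$ to finitely many relations $R$ of arities $K_R\le K$. The formula has a Poisson number of clauses, with mean $\alpha N$. Each clause draws a relation from $\Gamma$ and fills each of its positions, called *slots*, with an independent uniform variable. We call $\Gamma$ *symmetric* if permuting the values in one slot of a relation does not change its probability. For $d=2$ this means random negations.

A value is *safe* for a slot of a relation if writing it in that slot turns every permitted tuple into a permitted tuple. A slot is *idle* if every value is safe for it. We assume throughout:

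* **(A1)** In each relation of $\Gamma$, every value occurs in every slot, and no slot is idle.
* **(A2)** No constant assignment satisfies all relations of $\Gamma$.
* **(A3)** Either $d=2$ or $\Gamma$ is symmetric.

We write "w.h.p." for "with probability tending to one as $N\to\infty$", and set
$$\alpha_c=\inf\{\alpha:\ \text{the formula is unsatisfiable w.h.p.}\}.$$
Every assignment gives some value to at least $N/d$ variables. By (A2), it violates a random clause with probability at least $d^{-K}\min_R p_R$. Hence $\alpha_c<\infty$.

### A. Core of an arbitrary formula

Initially all slots are *live*. At any stage, a clause imposes the projection of its relation onto its live slots, and the words "safe" and "idle" refer to that projection. The trimming algorithm repeats the following moves for as long as it can.

1. Kill an idle slot.
2. Delete a variable with at most one live slot, and kill that slot.
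3. Delete a variable for which one value is safe in all its live slots, and kill those slots.

Clauses without live slots are discarded. Each move preserves satisfiability. For move 3, a solution of the reduced formula is extended by giving the variable its safe value.

This is leaf removal for $K$-XOR-SAT and the pure literal rule for $K$-SAT. For positive 1-in-3-SAT it is the algorithm of [1]. For positive 1-in-$K$-SAT with $K\ge4$ it trims somewhat more, since it deletes every variable that lies only in shortened clauses.

Call a set of slots *closed* if no move could kill a slot when exactly these slots are live. A safe value stays safe under further projection. Consequently a union of closed sets is closed, and trimming never kills a slot of a closed set. The algorithm therefore ends at the largest closed set $\Lambda$, whatever the order of the moves. The resulting formula is the *core*, and adding clauses can only enlarge it. Its set of variables is denoted by $\mathcal C$, with $|\mathcal C|=N'$.

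Let $\mathcal D$ be the following data: the relations of all clauses, the sets $\Lambda$ and $\mathcal C$, and the variables in the dead slots. A *filling* is a map $\Lambda\to\mathcal C$. It is *valid* if each variable receives at least two slots and no value is safe for all of them. The uniformity of the core observed in [1] extends to this setting.

**Lemma 1.** *Given $\mathcal D$, the core is a uniformly random valid filling.*

*Proof.* Replace the filling of $\Lambda$ by any other valid one. The original sequence of moves is still legal, since each move concerns an idle slot or a variable outside $\mathcal C$. At the end no further move is possible, so $\mathcal D$ is unchanged. All these formulae have the same probability. ∎

### B. Annealing bound on the core

The *type* of a clause of the core is its projected relation. In a symmetric ensemble, types are taken up to permutations of the values in each slot. Let $M'_Q$ be the number of clauses of type $Q$, and let $\mathcal N'$ be the number of solutions of the core. The annealed entropy and the corresponding bound are
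$$S=\ln\mathbb E\big[\mathcal N'\mid N',\{M'_Q\}\big],$$
$$\alpha_u=\inf\{\alpha:\ \text{for some }\eta>0,\ S\le-\eta N\text{ w.h.p.}\}.$$
Markov's inequality gives $\alpha_c\le\alpha_u$. The bound is *exact* if equality holds.

### C. Absence of small cores

Call $\Gamma$ *abrupt* if there is $c_0>0$ such that $\liminf_N\mathbb EN'/N\ge c_0$ at every density where the formula is unsatisfiable w.h.p. A sufficient condition is the following.

* **(P)** There is one value that is safe for both slots of every two-slot projection of every relation of $\Gamma$.

Condition (P) holds if all two-slot projections are full, as in $K$-SAT, $K$-XOR-SAT and not-all-equal $K$-SAT with $K\ge3$. For symmetric ensembles this is the only way it can hold. It also holds for positive 1-in-$K$-SAT with $K\ge3$, where the safe value is $0$.

**Lemma 2.** *Assume (P). For each $\alpha_0$ there is $c>0$ such that, at each density $\alpha\le\alpha_0$, w.h.p. every nonempty closed set involves more than $cN$ variables. In particular $\Gamma$ is abrupt.*

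*Proof.* Consider a closed set with $s$ variables, $j$ clauses and $m$ slots. By (A1), each of its clauses has at least two slots in the set. By (P), each of its variables lies in a clause with at least three. Give weight $1-1/k$ to each slot of a clause with $k$ slots in the set. Summing the weights by clauses and by variables,
$$m-j\ge\left(\tfrac12+\tfrac23\right)s.$$
Since $j\le m/2$, we get $m-j-s\ge(m-j)/7\ge m/14$. Also $2s\le m\le Kj$. The expected number of such sets is therefore at most
$$\binom Ns\frac{(2^K\alpha N)^j}{j!}\Big(\frac sN\Big)^m\le\Big[C\Big(\frac sN\Big)^{1/14}\Big]^m,$$
where $C$ depends only on $K$ and $\alpha_0$. For small $c$, the sum over $j\le m$, $m\ge2s$ and $1\le s\le cN$ tends to zero.

An unsatisfiable formula has a nonempty core. This gives abruptness for $\alpha\le\alpha_c+1$, and monotonicity of the core gives it for larger $\alpha$. ∎

## III. MODELS THAT ARE NOT ALMOST AFFINE

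A relation is *almost affine* if the size of each of its projections is a power of $d$ [11].

**Theorem 1.** *Let $\Gamma$ satisfy (A1)–(A3) and be abrupt, as it is under (P). If $\alpha_u=\alpha_c$, then every relation of $\Gamma$ is almost affine. If moreover $d\le3$, every relation is an affine subspace over $\mathbb F_d$, and Gaussian elimination solves all instances.*

### A. Loose slots and sites

A slot of a relation is *determined* if its value is a function of the other slots. It is *loose* if it is neither determined nor idle. Thus a loose slot has two permitted tuples that differ there and nowhere else. The next lemma belongs to the theory of almost affine codes [11]; we include the short proof.

**Lemma 3.** *A nonempty relation is almost affine if and only if none of its projections has a loose slot. For $d\le3$ such a relation is an affine subspace over $\mathbb F_d$.*

*Proof.* Projecting out one slot divides the size of a relation by a number in $[1,d]$. This number is $1$ exactly when the slot is determined, and $d$ exactly when it is idle. The first claim follows.

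Let $B$ be a maximal set of slots with full projection, and let $i\notin B$. In the projection on $B\cup\{i\}$, slot $i$ is not idle, so $x_i=f(x_B)$ for some function $f$. Each slot of $B$ is idle or determined in this projection. Thus $f$ either ignores that argument or is always bijective in it.

For $d\le3$ every permutation of $\mathbb F_d$ is affine, so $f$ is affine in each argument separately. Its slope in a bijective argument is affine in each of the other arguments and never vanishes. A nonconstant affine function has a zero, so the slope is constant. Hence $f$ is affine. ∎

A *bundle* is a set of $d$ slots for which no common value is safe. A variable that occupies a bundle cannot be deleted by move 2 or 3. By (A2), each value is unsafe for some slot of some relation of $\Gamma$. So a bundle can be formed from $d$ unprojected clauses, using one slot of each.

A *site* consists of a clause, called its *centre*, and a nonempty set $X$ of variables of that clause. Each variable of $X$ occupies one bundle and no other live slot. The clauses of the site are those that meet $X$, and their remaining live slots are its *ports*. We require at least one port. We also require that values can be written in the ports so that two different assignments of $X$ satisfy all clauses of the site.

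**Lemma 4.** *If some relation of $\Gamma$ is not almost affine, there is a tree-shaped site whose clauses are projections of relations of $\Gamma$ and have no idle slots.*

*Proof.* Take a projection $Q$ with a loose slot $s$. Remove its idle slots, which leaves $s$ loose. By (A1), at least one other slot remains. Call two values *exchangeable* if they occur at $s$ in two tuples of $Q$ that agree elsewhere.

Suppose first that $\Gamma$ is symmetric. For each value $v$ we claim that $s$ can be relabeled so that $0$ and $1$ are exchangeable and $v$ is unsafe. This is clear if $s$ has no safe value. Otherwise a safe value is exchangeable with every other value, by (A1). Send an unsafe value to $v$, and a safe value to an element of $\{0,1\}\setminus\{v\}$. Now take these $d$ relabeled copies of $Q$ and place one variable in slot $s$ of all of them. This is a site with $|X|=1$.

Suppose next that $d=2$. If $s$ has no safe value, the same construction works without relabeling. Otherwise, say, $0$ is safe for $s$ and $1$ is not. Choose a relation $R$ of $\Gamma$ with a slot where $0$ is unsafe, and two tuples of $R$ that differ in that slot. In both tuples, write $0$ in every slot where $0$ is safe. The new tuples belong to $R$, are distinct, and differ only in slots where $0$ is unsafe.

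Take $R$ as the centre and put distinct variables in the slots where the tuples differ. These form $X$. Place each of them also in slot $s$ of its own copy of $Q$, so that its two slots form a bundle. Suitable port values make each copy of $Q$ accept both values at $s$, and make $R$ accept both tuples. ∎

The last case is the one needed for positive 1-in-$K$-SAT, where no single variable of the core can be flipped.

### B. Structure of the core near the transition

For the rest of this section, $\Gamma$ is abrupt and contains a relation that is not almost affine. Let $k$ be the number of ports of the site in Lemma 4. The positive constants $c,c_1,C$ below depend only on $\Gamma$.

A *hub* is a variable that occupies two disjoint designated bundles, its *anchor* and its *spare*. Put $n=\lceil cN\rceil$. Given $\delta>0$, call a core *good* if it has at most $CN$ slots and admits an assignment $\sigma$, a collection of hubs and a collection of sites such that:

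* **(G1)** $\sigma$ violates at most $3\delta N$ clauses.
* **(G2)** Each value is taken by at least $n$ hubs.
* **(G3)** There are $n$ sites, with $k$ ports each and no clause in common. Each port is occupied by a hub and lies outside its anchor and spare.
* **(G4)** No violated clause contains a hub or belongs to a site.

**Lemma 5.** *The constants can be chosen so that the following holds for all small $\delta$. If $\alpha<\alpha_c+\delta$ and the formula is unsatisfiable w.h.p. at $\alpha$, then for infinitely many $N$ the core is good with probability at least $c$.*

*Proof.* Abruptness gives $\alpha_c\ge c_0/K$, so $\alpha$ lies in a fixed compact subset of $(0,\infty)$.

*The assignment.* At density $\alpha_c-\delta$, the probability of satisfiability is bounded away from zero along some sequence of $N$. We work along this sequence. One clause changes the minimum number of violated clauses by at most one, so this minimum has variance $O(N)$. It is therefore $o(N)$ w.h.p. Raising the density to $\alpha$ adds at most $2\delta N+o(N)$ clauses w.h.p. Restricting an optimal assignment to the core gives (G1).

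*The gadget.* Build a finite forest as follows.

* Take the site of Lemma 4. Realize its projections by putting a variable of degree one in each slot that is to be projected out.
* Add one clause for each relation of $\Gamma$.
* Put a new variable, a hub, in each port and in each slot of these added clauses.
* Give each hub two bundles in $2d$ further clauses. Leave the other slots of those clauses unfilled, and call them *external*.

A *copy* is a labeled occurrence of this forest in the formula with two properties. Its variables occur in no other slot, and its external slots hold core variables of the formula formed by all other clauses.

Take the core of those other clauses, and add all slots of the copy except the slots of its degree-one variables. This set is closed. The omitted slots belong to no closed set. So every copy survives in the core exactly as designed.

*Counting copies.* Let the forest have $n_v$ variables, $n_c$ clauses, $n_s$ filled slots and $n_e$ external slots. It has $h=n_v+n_c-n_s$ components. Let $Y$ be the number of copies.

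A Poisson formula avoids $n_v$ given variables with probability at least $e^{-\alpha Kn_v}$. Conditioned on this, it is within $o(1)$ in total variation of a formula of density $\alpha$ on $N-n_v$ variables, because the Poisson means differ by $O(1)$. By abruptness and Jensen's inequality,
$$\mathbb EY\ge(1-o(1))\,N^{n_v-n_s}\Big(\prod_a\alpha Np_{R_a}\Big)e^{-\alpha Kn_v}c_0^{\,n_e}\ge c_1N^h,$$
where the product runs over the clauses of the forest.

The variables of a copy have bounded degree. So each component is determined, up to a bounded number of choices, by one of its variables or clauses. Hence $Y\le CN^h$, and a given clause lies in at most $CN^{h-1}$ copies. With probability at least $c_1/(2C)$ we have $Y\ge c_1N^h/2$. In that case a greedy choice gives a number of order $N$ of copies with no clause in common.

Discard the copies that contain a violated clause. For small $\delta$ at least half remain. This gives (G3) and (G4).

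*Values of the hubs.* Each remaining copy contains every relation of $\Gamma$, satisfied by hubs. By (A2) its hubs do not all have the same value. For $d=2$ this proves (G2).

If $\Gamma$ is symmetric, apply an independent uniform permutation to the values of each variable, and relabel its slots and $\sigma$ accordingly. This preserves the law of the formula and all the structures just found. The values of the hubs become independent and uniform, so (G2) holds except with probability $o(1)$. ∎

### C. Failure of the improved bound

*Proof of Theorem 1.* Suppose that $S\le-\eta N$ w.h.p. at some $\alpha<\alpha_c+\delta$. We obtain a contradiction when $\delta$ is below a constant that depends only on $\Gamma$.

The formula is unsatisfiable w.h.p. at $\alpha$, so Lemma 5 applies. By Lemma 1, with probability at least $c/2$ the data $\mathcal D$ are such that good fillings make up a fraction at least $c/2$ of the set $\Omega$ of valid fillings. Fix such data, and let $m=|\Lambda|\le CN$. For each good filling fix a choice of $\sigma$, hubs and sites.

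*Step 1: repairing the violated clauses.* Let the violated clauses have $b\le3K\delta N$ slots, occupied by $u\le b$ variables. For each such clause fix a permitted tuple, and move each of its slots to any hub with the required value. Then give each of the $u$ former occupants the spare of a hub with the same value, using distinct hubs. For small $\delta$ this produces at least $n^b(n/2)^u$ different fillings.

Every variable that has lost a slot now occupies a bundle, so the new filling is valid. It is satisfied by $\sigma$. The sites and anchors are untouched.

Given the new filling and the numbers $b$ and $u$, we can recover the old filling by specifying the $b$ moved slots, their former occupants, the $du$ donated slots, and one former owner for each of the $u$ bundles. The grouping into bundles is visible in the new filling. There are at most $\binom mb\binom m{du}N^{b+u}$ possibilities.

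Restricting to the most common pair $(b,u)$, we obtain a set $\Omega'$ of repaired fillings with
$$\frac{|\Omega'|}{|\Omega|}\ge\frac{c}{2(m+1)^2}\cdot\frac{(c/2)^{b+u}}{\binom mb\binom m{du}}\ge e^{-\kappa(\delta)N}\tag{1}$$
for large $N$, where $\kappa(\delta)\to0$ as $\delta\to0$. For each member of $\Omega'$ fix one solution $\sigma$ obtained in this way, together with its hubs and sites.

*Step 2: fillings with many flips.* Call a clause *open* if some other solution differs from $\sigma$ only on variables of that clause that have at most $d$ live slots. Put $t=\lfloor\varepsilon N\rfloor$, with $\varepsilon$ chosen below.

Suppose that there are at least $t$ open clauses, and select one such flip for each. A flip touches at most $Kd$ clauses, and a clause is touched by at most $Kd$ of the selected flips. We can therefore choose at least $t/(Kd)^2$ flips that touch disjoint sets of clauses. They can be made independently, so the filling has at least $2^{t/(Kd)^2}$ solutions.

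*Step 3: fillings with few flips.* Suppose instead that there are fewer than $t$ open clauses. Choose $t$ of the $n$ sites. Move each of their ports to a hub, other than its present occupant, whose value is the one required in the definition of a site. Reset $\sigma$ on the sets $X$ so that these sites are satisfied.

The filling stays valid because the hubs keep their anchors. We obtain at least
$$\binom nt(n-1)^{kt}$$
different pairs consisting of a valid filling and one of its solutions. In each pair the $t$ chosen centres are open.

The chosen sites have at most $Kdt$ clauses. At most $2K^2dt$ variables occur in them before or after the change. A flip that avoids all these variables was already available before the change. So every newly open clause contains one of them that has at most $d$ live slots. The new pair therefore has at most $(1+2K^2d^2)t$ open clauses.

To recover the previous filling from the new pair, select the centres among the open clauses, select the set $X$ in each centre, and name the former occupants of the $kt$ ports. There are at most $C^tN^{kt}$ possibilities. The number of distinct new pairs is thus at least the number of starting fillings multiplied by
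$$\left[\frac n{Ct}\Big(\frac{n-1}N\Big)^k\right]^t.$$
Choose $\varepsilon>0$ so small that this is at least $2^t$. The choice does not depend on $\delta$.

*Conclusion.* At least half of $\Omega'$ falls under one of Steps 2 and 3. In either case Lemma 1 and (1) give
$$\mathbb E[\mathcal N'\mid\mathcal D]\ge\tfrac12\,2^{t/(Kd)^2}e^{-\kappa(\delta)N}.$$
For small $\delta$ the right side grows exponentially. This happens with probability at least $c/2$ for infinitely many $N$.

On the other hand, $N'$ and the $M'_Q$ are functions of $\mathcal D$. By the conditional Markov inequality, $S\le-\eta N$ w.h.p. implies $\mathbb E[\mathcal N'\mid\mathcal D]\le1$ w.h.p. This contradiction proves $\alpha_u\ge\alpha_c+\delta$. The statement for $d\le3$ follows from Lemma 3. ∎

## IV. AFFINE MODELS

In this section $d\in\{2,3\}$, the ensemble is symmetric and satisfies (P), and all its relations are affine over $\mathbb F_d$. We write each clause as a list of independent equations in its slots. By symmetry, the right-hand sides are independent and uniform.

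Let $\rho_R(T)$ be the number of independent equations that $R$ imposes on a set $T$ of its slots. Draw $R$ from $\Gamma$, let $T$ contain each slot independently with probability $x$, and put
$$G(x)=\mathbb E\rho_R(T),\qquad g(x)=G'(x).$$
Then $g(x)$ is the expected number of slots $i$ whose value is determined by $T\setminus\{i\}$. It is nondecreasing, so $G$ is convex. By (P), $G(x)=O(x^3)$ near zero. For $K$-XOR-SAT, $G(x)=x^K$.

Define
$$I(x)=x+(1-x)\ln(1-x),\qquad\Psi_\alpha(x)=\alpha G(x)-I(x).$$
The stationary points of $\Psi_\alpha$ are the roots of the self-consistency equation
$$x=1-e^{-\alpha g(x)}.\tag{2}$$
Let $q(\alpha)$ be the largest root in $[0,1)$.

### A. Core for affine models

**Lemma 6.** *W.h.p., $S/(N\ln d)$ is within $o(1)$ of $-\Psi_\alpha(x)$ for some root $x$ of (2). If $q(\alpha)>0$ and $\Psi'_\alpha>0$ immediately to its left, one can take $x=q(\alpha)$.*

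*Proof.* A determined slot has no safe value, so only moves 1 and 2 are needed. These ignore the right-hand sides. Hence $S=(N'-E')\ln d$, where $E'$ is the number of equations in the core.

We use a two-sided version of the cut-off line method [15, 16]. Let the formula have $m$ slots, and give each variable one token for each of its occurrences. Slots are matched to tokens uniformly at random. To reveal the matching during trimming, give all slots and tokens independent uniform labels in $[0,1]$, and proceed as follows.

* When a variable has just one live token, match it to the live slot of largest label and kill both.
* When a slot is idle, match it to the live token of largest label and kill both.

The next move is chosen without looking at the labels. Let $x$ and $p$ be the most recent largest labels taken among slots and among tokens, both initially $1$. Put $\lambda=pm/N$.

Given the past, the live labels are independent and uniform below these levels. When $\ell$ slots are live, either move multiplies $px$ by the maximum of $\ell$ uniform numbers. The successive values of $px$ are thus distributed as the order statistics of $m$ uniform numbers. Therefore, w.h.p. and uniformly in time,
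$$\ell/N=\lambda x+o(1).\tag{3}$$

In each clause, consider the slots of label below $x$ that are determined by the other slots of label below $x$. They are determined by one another, so none of them can be the first of them to be killed. Similarly, the tokens of label below $p$ are live if their variable has at least two such tokens. By the law of large numbers, which is uniform in $x$ and $p$ by monotonicity,
$$\ell/N\ge\alpha xg(x)-o(1),\qquad\ell/N\ge\lambda(1-e^{-\lambda})-o(1).\tag{4}$$

When the algorithm stops, these are all the live slots and tokens. Then (4) holds with equality up to $o(1)$, and
$$E'/N=\alpha G(x)+o(1),\qquad N'/N=1-(1+\lambda)e^{-\lambda}+o(1).$$
Consider a limit point of the final values of $(x,\lambda,\ell/N)$. If $\ell/N\to0$, then $S=o(N)$, which corresponds to the root $0$. Otherwise (3) and the equalities give $\lambda=\alpha g(x)$ and $x=1-e^{-\lambda}$. So $x$ solves (2) and $N'/N\to I(x)$. This proves the first claim.

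While $x$ is bounded away from zero, (3) and (4) imply $x\ge1-e^{-\alpha g(x)}-o(1)$, and $x$ moves in steps of size $o(1)$. So $x$ cannot cross an interval on which $\Psi'_\alpha>0$. This proves the second claim. ∎

### B. Location of the transition

Let $\Delta$ be the number of equations of the whole formula minus their rank. In the Appendix we prove
$$\mathbb E\Delta/N\to\max_{0\le x\le1}\Psi_\alpha(x).\tag{5}$$
Put
$$\alpha_*=\min_{0<x\le1}\frac{I(x)}{G(x)}.$$
The ratio diverges at $0$ and has slope $+\infty$ at $1$. So the minimum is attained in $(0,1)$, and every minimizer solves (2) at $\alpha=\alpha_*$.

**Lemma 7.** *The formula is satisfiable w.h.p. for $\alpha<\alpha_*$ and unsatisfiable w.h.p. for $\alpha>\alpha_*$.*

*Proof.* Given the left-hand sides, the probability of satisfiability is $d^{-\Delta}$. One clause changes $\Delta$ by at most $K$, so $\Delta$ has variance $O(N)$. For $\alpha>\alpha_*$ the limit (5) is positive, and the second claim follows.

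Now let $\alpha<\alpha_*$, and suppose that $\mathbb P(\Delta>0)$ stays bounded away from zero along a sequence of $N$. A linear dependency selects a linear form in the slots of each clause. The union of the supports of these forms is a nonempty closed set. By Lemma 2, w.h.p. it meets a number of clauses of order $N$.

So the expected number of clauses that take part in a dependency is of order $N$. In a Poisson formula this number equals $\alpha N$ times the probability that an added clause takes part in a dependency, and hence increases $\Delta$. That probability is therefore bounded away from zero, and it is nondecreasing in the density. Integrating from $\alpha$ to $\alpha_*$ shows that $\mathbb E\Delta$ is of order $N$ at $\alpha_*$. This contradicts (5). ∎

### C. Condition for exactness

**Theorem 2.** *Let $d\in\{2,3\}$, and let $\Gamma$ be symmetric and satisfy (A1), (A2) and (P). Then $\alpha_u=\alpha_c$ if and only if both of the following hold:*

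1. *Every relation of $\Gamma$ is affine over $\mathbb F_d$.*
2. *The largest root $q(\alpha_*)$ of (2) minimizes $I/G$.*

*Whenever condition 1 holds, $\alpha_c=\alpha_*$.*

*Proof.* Condition 1 is necessary by Theorem 1. Assume it. Then $\alpha_c=\alpha_*$ by Lemma 7, and $q_*=q(\alpha_*)$ is positive.

The positive roots of (2) solve $a(x)=\alpha$, where $a(x)=-\ln(1-x)/g(x)$. This function is analytic on $(0,1)$, exceeds $\alpha_*$ on $(q_*,1)$, and diverges at $1$. So it is strictly increasing just to the right of $q_*$. It follows that $q(\alpha)\downarrow q_*$ as $\alpha\downarrow\alpha_*$. Moreover, for $\alpha$ slightly above $\alpha_*$ we have $\Psi'_\alpha=(\alpha-a)g>0$ on $(q_*,q(\alpha))$. For these densities Lemma 6 gives
$$S/(N\ln d)\to-\Psi_\alpha(q(\alpha))\quad\text{in probability}.$$

If $q_*$ minimizes $I/G$, then $\Psi_\alpha(q(\alpha))>\Psi_\alpha(q_*)>0$. The entropy is negative at all these densities, and $\alpha_u=\alpha_c$.

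Otherwise $\Psi_{\alpha_*}(q_*)<0$. By continuity the entropy is positive on an interval immediately above $\alpha_*$. At $\alpha_*$ itself, $\Psi_{\alpha_*}\le0$ everywhere, so Lemma 6 gives $S\ge-o(N)$. Hence $\alpha_u>\alpha_c$. ∎

## V. EXAMPLES

**Nonlinear boolean constraints.** For every $K\ge3$, Theorem 1 gives $\alpha_c<\alpha_u$ for $K$-SAT, not-all-equal $K$-SAT, two-colouring of $K$-uniform hypergraphs and positive 1-in-$K$-SAT. In particular, the transition of positive 1-in-3-SAT lies strictly below the bound evaluated as $0.644$ in [1].

**Linear constraints with an exact bound.** Suppose that (2) has at most two positive roots at $\alpha_*$. If $x_*$ minimizes $I/G$, then $\Psi_{\alpha_*}$ vanishes at $0$ and at $x_*$. By Rolle's theorem one root lies between them, so $x_*$ is the largest root and the bound is exact.

By Descartes' rule of signs, this applies whenever the power series of $-\ln(1-x)-\alpha_*g(x)$ has at most two sign changes. It recovers the known result for $K$-XOR-SAT. It also covers the relation $\{(y,z,y+z,y-z)\}\subset\mathbb F_3^4$ with random relabeling. Here $G(x)=4x^3-2x^4$ and $\alpha_c=\alpha_u\approx0.380$.

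**Linear constraints with an inexact bound.** It is known that the core need not determine the rank of a sparse matrix [12]. In our setting, mix 3-XOR clauses with probability $0.95$ and 1000-XOR clauses with probability $0.05$. Since $I(x)\ge x^2/2$ and $0.95x^3\le G(x)\le x^3$,
$$\tfrac12\le\alpha_*\le0.918/0.95<0.967.$$
At $x=0.999$ we have $\alpha_*g(x)\ge25/e>\ln1000$, so $q_*>0.999$. Then $I(q_*)>0.99>\alpha_*G(q_*)$, and condition 2 fails.

**Four values.** Let $\Gamma$ be uniform on the Latin squares of order four, regarded as ternary relations. These are almost affine. Trimming is leaf removal and $S=(N'-M')\ln4$, where $M'$ counts the clauses of the core. So $\alpha_u$ equals the 3-XOR-SAT threshold. Connamacher and Molloy [6] proved that this problem is NP-complete and has that same satisfiability threshold. The restriction $d\le3$ in the last statement of Theorem 1 is therefore necessary.

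## VI. SUMMARY

We have extended the core of [1] to arbitrary constraints and asked when its annealed entropy locates the transition. For abrupt boolean ensembles satisfying (A1) and (A2), this can happen only for systems of linear equations. Within this class, the link between exactness and polynomial solvability noticed in [1] is a general fact. For symmetric ensembles it persists with three values and fails with four, where the necessary condition is that the constraints be almost affine. For symmetric ensembles with two or three values satisfying (P), Theorem 2 gives a complete answer.

We have not treated ensembles such as 2-SAT, whose core grows continuously from the transition. For $d\ge4$ we do not know whether the criterion of Theorem 2 extends to all almost affine constraints. Finally, Theorem 1 concerns the average number of solutions. It does not decide whether a typical core keeps exponentially many solutions all the way to $\alpha_c$, as was suggested in [1].

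## APPENDIX: RANK OF THE AFFINE SYSTEM

We prove (5) by the method of [5, 12, 14], which combines pinning [17], interpolation [18] and the addition of one variable [19]. Set all right-hand sides to zero, and let $\nu$ be the dimension of the solution space. Let $r_R$ be the number of equations of $R$, and let $r=G(1)$ be its mean. Define
$$\Phi(x)=e^{-\alpha g(x)}+\alpha\big[G(x)+(1-x)g(x)-r\big].$$
Since $\Phi'(x)=\alpha g'(x)\big(1-x-e^{-\alpha g(x)}\big)$, the maximum of $\Phi$ on $[0,1]$ is attained at a root of (2). The same is true of $\Psi_\alpha$, and at a root $\Phi=1-\alpha r+\Psi_\alpha$. Also $\mathbb E\Delta=\mathbb E\nu-(1-\alpha r)N$. It therefore suffices to show that $\mathbb E\nu/N\to\max\Phi$.

**Pinning.** A *pin* sets a uniformly random variable to zero. Add $\theta$ pins to any homogeneous system, with $\theta$ uniform on $\{1,\dots,L\}$. This changes $\nu$ by at most $L$. Call a variable *frozen* if it vanishes in all solutions, and let $\xi=\xi_\theta$ be the frozen fraction. Since $\xi_\theta$ is nondecreasing and bounded by one, $\mathbb E(\xi_{\theta+j}-\xi_\theta)\le j/L$.

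Now sample $j$ variables independently. The probability that a given one is unfrozen, but becomes frozen when its predecessors are pinned, is at most $j/L$. So, except with probability at most $j^2/L$, the unfrozen members of the sample take all combinations of values on the solution space.

It follows that an added clause changes $\mathbb E\nu$ by $\mathbb EG(\xi)-r+O(1/L)$. An added pin changes it by $-\mathbb E(1-\xi)$.

**Lower bound.** Fix $x$. For $0\le s\le\alpha$, take a formula of density $s$, a Poisson number of pins with mean $(\alpha-s)g(x)N$, and $\theta$ further pins. By convexity of $G$,
$$\frac1N\frac{d\,\mathbb E\nu}{ds}=\mathbb E\big[G(\xi)+(1-\xi)g(x)\big]-r+O(1/L)\ge G(x)+(1-x)g(x)-r-O(1/L).$$
At $s=0$ we have $\mathbb E\nu/N=e^{-\alpha g(x)}+o(1)$. Integrate over $s$, and let $N\to\infty$ and then $L\to\infty$. This gives $\liminf\mathbb E\nu/N\ge\Phi(x)$.

**Upper bound.** Couple the pinned systems on $N$ and $N+1$ variables through a common pinned system on $N$ variables, with frozen fraction $\xi$. Up to an error $o(1)$ in the expected dimensions, they arise from it as follows.

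* The first receives, for each $R$, a Poisson number of clauses with mean $\alpha p_R(K_R-1)$.
* The second receives a new variable. For each slot $i$ of each $R$, it also receives a Poisson number of clauses, with mean $\alpha p_R$, that hold the new variable in slot $i$.

The number of sampled variables has bounded moments, so the pinning estimate applies with total error $O(1/L)$. Write $G_R$ and $g_R$ for the functions $G$ and $g$ of a single relation.

In the first system the mean change of $\nu$, given $\xi$, is
$$-\alpha\sum_Rp_R(K_R-1)\big(r_R-G_R(\xi)\big).$$

In the second, begin by setting the new variable to zero. A clause whose other frozen slots form the set $T$ then lowers the dimension by $r_R-\rho_R(T\cup\{i\})$. Releasing the new variable restores one dimension exactly when no clause determines it from its frozen slots. This has probability $e^{-\alpha g(\xi)}$. Since
$$\sum_i\mathbb E\big[\rho_R(T\cup\{i\})\mid\xi\big]=K_RG_R(\xi)+(1-\xi)g_R(\xi),$$
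the mean change is
$$e^{-\alpha g(\xi)}+\alpha(1-\xi)g(\xi)-\alpha\sum_Rp_RK_R\big(r_R-G_R(\xi)\big).$$

Subtracting the two changes,
$$\mathbb E\nu_{N+1}-\mathbb E\nu_N=\mathbb E\Phi(\xi)+O(1/L)+o(1).$$
Summing over $N$ and then letting $L\to\infty$ gives $\limsup\mathbb E\nu/N\le\max\Phi$. This proves (5). ∎
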